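# How Much Redundancy Can Noise Remove?

Claude

*Autonomous unpublished manuscript*

***Abstract*— A known noisy channel cannot increase the minimax redundancy of a class of sources. We determine how large the decrease can be. For any two fixed discrete memoryless channels with finite alphabets and a common input, the largest difference between the two minimax redundancies at block length $n$, over all classes of memoryless sources, is $\kappa\log n+\lambda\log\log n+O(1)$. We give combinatorial formulas for both coefficients. The same expression is the minimax redundancy of coding the output of the first channel when the output of the second is available, either as a training sequence or as a degraded copy. The possible values of $2\kappa$ are exactly the finite sums of the numbers $1/2,3/4,7/8,\ldots$. For clean data and a channel of full column rank $k$, the expression is $\frac{k-\tau}{4}\log n+O(1)$, where $\tau$ is the least number of inputs that together reach all outputs. The extremal class may depend on $n$, but a fixed class attains $\kappa$ along a subsequence. For a binary symmetric channel with crossover in $(0,1/2)$, the largest coefficient that a fixed class sustains for all large $n$ is $3/2-\sqrt2$.**

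## I. Introduction

In universal compression, each unknown parameter typically costs $\frac12\log n$ bits for a block of $n$ symbols [3]. Shamir, Tjalkens, and Willems [9] asked what happens to this cost when the data first passes through a known noisy channel. They proved that it cannot increase. They attributed the decrease to $I(\Theta;X^n|Y^n)$, the information about the parameter that is present in the clean data but missing from the noisy data. For the class of all independently and identically distributed (i.i.d.) sources on $k$ letters, their results show that a fixed channel of rank $k$ preserves the leading term. How large can the decrease be for other classes, and how large can the missing information be? This paper answers both questions to within an additive constant, for every fixed channel.

The second question has a direct coding meaning. Suppose that two terminals share a corrupted copy of a file, and one of them must send the original to the other. Komaki [8] proved that the minimax redundancy of such a conditional problem is the maximum of the conditional mutual information over priors. The asymptotic evaluations we know concern regular situations. At a fixed interior parameter, the value of noisy observations is described by Fisher information [2], [3], [14], which predicts a bounded cost for a channel of full rank. Beirami and Fekri [1] treated clean side information under the Jeffreys prior. Drmota, Shamir, and Szpankowski [4] treated sources constrained to a fixed polytope, without side information. Tang and Polyanskiy [11] showed that rank also determines the leading term of the related permutation channel problem, for strictly positive channels.

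We show that rank does not determine the answer to either question. A letter that occurs about $n$ times causes fluctuations of order $\sqrt n$ in the counts of the outputs it reaches. These fluctuations can hide a letter that occurs $\sqrt n$ times, whose frequency the clean data resolves into about $n^{1/4}$ values. For the binary symmetric channel, this gives $\frac14\log n$ bits. For a general channel of full column rank, the coefficient is given by a set cover problem.

When one noisy channel is compared with another, the effect can repeat at the scales $n^{1/2},n^{1/4},n^{1/8},\ldots$. We solve this general problem, including a $\log\log n$ term that is sometimes present. We also find all possible coefficients of $\log n$. Those below $1/2$ are $0,1/4,3/8,7/16,\ldots$. To our knowledge, these results are new even for the binary symmetric channel.

Our first step, a reduction to counting, follows the metric entropy method of Haussler and Opper [7] and of Yang and Barron [13]. Expansions with a rational multiple of $\log n$ and an integer multiple of $\log\log n$ are also familiar from Watanabe's theory of singular models [12]. That theory fixes the prior and the true source, whereas here both are optimized at each $n$.

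Section II sets up the problem, and Section III reduces it to counting. Section IV proves the general formula and determines its possible coefficients. Section V compares clean data with specific channels, including symmetric channels on growing alphabets. Section VI considers classes that do not depend on $n$.

## II. Notation and System Description

Let $\mathcal X=\{1,\ldots,k\}$, and let $\Delta$ be the set of probability column vectors on $\mathcal X$. A *channel* is a finite nonnegative matrix with $k$ columns, each summing to one, and with no zero row. A set of inputs *reaches* a row if that row has a positive entry in one of the corresponding columns. We consider two known channels $V$ and $W$, with rows indexed by $z$ and $y$, respectively. Clean data corresponds to $V=I$. Logarithms are to base 2, and integer length constraints are ignored.

Let $P^V_\theta$ be the law of $n$ i.i.d. symbols with distribution $V\theta$. The minimax redundancy per block of a nonempty class $\Lambda\subseteq\Delta$, observed through $V$, is
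$$R_n(V\Lambda)\triangleq\inf_Q\sup_{\theta\in\Lambda}D(P_\theta^V\|Q).$$
The largest decrease obtained by replacing $V$ with $W$ is
$$G_n(V,W)\triangleq\sup_{\Lambda}\,\{R_n(V\Lambda)-R_n(W\Lambda)\}.\tag{1}$$

For coding with side information, let $Z^n\sim P^V_\theta$ and $Y^n\sim P_\theta^W$. In the *training* model, these sequences are independent. In the *cascade* model, $W=KV$ for a known channel $K$, and $Y^n$ is obtained by passing $Z^n$ through $K$. In either model, define
$$S_n(V,W)\triangleq\inf_Q\sup_{\theta\in\Delta}E_\theta\log\frac{P_\theta(Z^n|Y^n)}{Q(Z^n|Y^n)}.\tag{2}$$
All statements about $S_n$ apply to both models. By [8, Theorem 2 and its proof], $S_n$ equals the maximum of $I(\Theta;Z^n|Y^n)$ over priors on $\Delta$. Our proofs do not use this identity.

It is convenient to work with vectors $x\in\mathbb R_+^k$ of expected counts. With square roots and integer parts taken componentwise, put
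$$d_V(x,x')\triangleq\|\sqrt{Vx}-\sqrt{Vx'}\|_2,$$
and call $\lfloor\sqrt{Vx}\rfloor$ the *$V$-cube* of $x$. Let $N_V(\Omega)$ be the number of different $V$-cubes of the points of a set $\Omega$. Finally, let $N_n^*$ be the maximum of $N_V(\Omega)$ over sets $\Omega\subseteq n\Delta$ whose points all have the same $W$-cube.

Except in Lemma 1 and Theorem 4, the channels are fixed, and the constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on them.

## III. A Counting Formula

*Lemma 1:* Let $m$ be the largest of the input and output alphabet sizes, and let $n\ge k$. Then
$$R_n(V\Lambda)=\log N_V(n\Lambda)+O(m),$$
and both $G_n(V,W)$ and $S_n(V,W)$ equal $\log N_n^*+O(m)$. The constants depend only on a positive lower bound for the row sums of $V$ and $W$.

*Proof:* We use three estimates, each valid for either channel. First, if the points $\xi$ lie in different unit lattice cubes of dimension at most $m$, then for every point $\xi_0$,
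$$\sum_\xi e^{-\|\xi-\xi_0\|^2/4}\le 2^{O(m)}.\tag{3}$$
To see this, replace each distance by the distance to the cube and factor the sum over coordinates.

Second, put $\bar\theta=(n\theta+\mathbf 1)/(n+k)$. Then $d_V(n\theta,n\bar\theta)^2\le\|n\theta-n\bar\theta\|_1\le2k$. Suppose that $n\theta$ and $n\theta'$ have the same $V$-cube, and set $p=nV\theta$ and $q=nV\bar\theta'$. Since $p_z\le2(nV\theta')_z+2=O(q_z)$, the chi-square bound on divergence gives
$$nD(V\theta\|V\bar\theta')\le(\log e)\sum_z(\sqrt{p_z}-\sqrt{q_z})^2\big(1+\sqrt{p_z/q_z}\big)^2=O(m).\tag{4}$$

Third, the mixture $M$ of the laws $P^V_{\theta'}$ under a finite prior $w$ satisfies
$$D(P_\theta^V\|M)\ge-\log\sum_{\theta'}w(\theta')e^{-d_V(n\theta,n\theta')^2/2}-O(m).\tag{5}$$
Indeed, let $\hat p$ be the type of $Z^n$, and let $J(\theta')=nD(\hat p\|V\theta')$, measured in nats. Then
$$M(Z^n)/P^V_\theta(Z^n)=\sum_{\theta'} w(\theta')e^{J(\theta)-J(\theta')}.$$
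Divergence dominates squared Hellinger distance, so $d_V(n\theta,n\theta')^2\le2J(\theta)+2J(\theta')$. The chi-square bound gives $E_\theta J(\theta)\le m$. These facts yield (5).

Now choose one representative $\theta'\in\Lambda$ for each $V$-cube of $n\Lambda$. By (4), the uniform mixture over the points $\bar\theta'$ has redundancy at most $\log N_V(n\Lambda)+O(m)$. For the converse, put the uniform prior on the representatives. Its mixture minimizes the average redundancy, so (5) and (3) give the matching lower bound.

For every class, $N_V(n\Lambda)\le N_n^*N_W(n\Lambda)$, with equality for a class attaining $N_n^*$. This proves the claim about $G_n$.

Coding $Y^n$ and then $Z^n$ shows that $R_n(V\Lambda)\le R_n(W\Lambda)+S_n$. Hence $S_n\ge G_n$.

For the upper bound on $S_n$, choose one representative $\theta'$ for each pair of a $V$-cube and a $W$-cube that occurs in $n\Delta$. Let $H$ be the number of representatives, and let $M$ be the uniform mixture of the joint laws of $(Y^n,Z^n)$ under the points $\bar\theta'$. The redundancy of $M(z^n|y^n)$ is
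$$D(P_\theta^{Y^nZ^n}\|M^{Y^nZ^n})-D(P_\theta^{Y^n}\|M^{Y^n}).$$
In both models, the divergence between two joint laws is at most the sum of the two marginal divergences. By (4), the first term is therefore at most $\log H+O(m)$. Each $W$-cube contains at most $N_n^*$ representatives, and
$$d_W(n\theta,n\bar\theta')^2\ge \tfrac12d_W(n\theta,n\theta')^2-2k.$$
By (5) and (3), the second term is at least $\log H-\log N_n^*-O(m)$. ■

## IV. Asymptotic Decrease in Redundancy

### A. Redundancy Bounds

For $A\subseteq B\subseteq\mathcal X$, let $W_{A,B}$ be the submatrix of $W$ formed by the columns in $B$ and the rows not reached by $A$. Define $V_{A,B}$ in the same way, and put
$$f(A,B)\triangleq\operatorname{Rank}\begin{bmatrix}W_{A,B}\\V_{A,B}\end{bmatrix}-\operatorname{Rank}W_{A,B}.$$
This is the dimension of the image of $\ker W_{A,B}$ under $V_{A,B}$. It is nondecreasing in $B$, and $f(A,A)=0$.

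A *chain* is a sequence $\emptyset=A_0\subseteq A_1\subseteq\cdots$ of subsets of $\mathcal X$. Define
$$\kappa(V,W)\triangleq\max_{\text{chains}}\ \sum_{j\ge0}2^{-j-1}f(A_j,A_{j+1}).\tag{6}$$
Removing a repetition, or ending a chain with $\mathcal X$, cannot decrease the sum. The maximum is thus attained by a chain that increases strictly until it reaches $\mathcal X$.

The second coefficient requires a continuous form of (6). For $a\in\mathbb R_+^k$, write $\{a>t\}$ for $\{i:a_i>t\}$, and let
$$F(a)\triangleq\frac12\int_0^\infty f(\{a>t\},\{a>t/2\})\,dt.$$
The function $F$ is homogeneous of degree one. On $\Sigma\triangleq\{a\ge0:\max_i a_i=1\}$, splitting the integral dyadically gives
$$F(a)=\int_1^2\sum_{j\ge0}2^{-j-1}f(\{a>2^{-j}t\},\{a>2^{-j-1}t\})\,dt.\tag{7}$$
This is an average of values of chains. Conversely, a chain ending in $\mathcal X$ is obtained by setting $a_i=2^{-j}$ on $A_{j+1}\setminus A_j$. Hence $\max_\Sigma F=\kappa$.

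Let $b_y(a)=\max\{a_i:W_{yi}>0\}$ and $b_z(a)=\max\{a_i:V_{zi}>0\}$. We use the following terms.

- A *level* of $a$ is a positive value taken by one of its coordinates.
- A level $s$ is *free* if some $u\in\mathbb R^k$ satisfies $u_i>0$ when $a_i=s$, $u_i=0$ when $a_i<s$, and $(Wu)_y=0$ when $b_y(a)\le2s$.
- A *ladder* is a maximal set of levels of the form $\{s,s/2,\ldots,s/2^j\}$. The ladders partition the levels.
- A ladder is *sliding* if all its levels are free and one of them equals $b_z(a)$ for a row $z$ of $V$.

Let $\lambda(V,W)$ be the largest number of sliding ladders of a maximizer of $F$ on $\Sigma$.

*Theorem 1:* For any fixed channels $V$ and $W$, both $G_n(V,W)$ and $S_n(V,W)$ equal
$$\kappa(V,W)\log n+\lambda(V,W)\log\log n+O(1).\tag{8}$$

In this formula, $a$ describes sources whose expected letter counts are about $n^{a_i}$. Near such a source, about $n^{F(a)}$ sources can be distinguished through $V$ but not through $W$. A sliding ladder is a group of exponents that can be varied without detection through $W$. Each one multiplies the count by $\log n$. We first make the local count precise.

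*Lemma 2:* a) Let $\Omega\subseteq n\Delta$ be a nonempty convex set with a single $W$-cube, on which each $1+(Vx)_z$ varies by a factor of at most 2. Then some $x\in\Omega$ satisfies $N_V(\Omega)\lesssim2^{F(a)}$, where $a_i=\log(1+x_i)$.

b) Let $a\ge0$ and $x_i\asymp2^{a_i}$. Then there is a set $\Omega$ with $N_V(\Omega)\gtrsim2^{F(a)}$, all of whose points $x'$ satisfy $x/2\le x'\le2x$ and $d_W(x,x')=O(1)$.

*Proof:* Define the symmetric convex bodies
$$\begin{aligned}E&=\{u:|u_i|\le2^{a_i},\ |(Wu)_y|\le2^{b_y(a)/2}\text{ for all }i,y\},\\
E'&=\{u\in E:|(Vu)_z|\le2^{b_z(a)/2}\text{ for all }z\}.\end{aligned}$$
We claim that
$$\operatorname{vol}E/\operatorname{vol}E'\asymp2^{F(a)}.\tag{9}$$

Consider a fixed spanning family of linear forms $\phi_j$ with weights $e_j\ge0$. The body $\{|\phi_j(u)|\le2^{e_j/2}\text{ for all }j\}$ is comparable to the ellipsoid $\{\sum_j2^{-e_j}\phi_j(u)^2\le1\}$. By the Cauchy–Binet formula, its volume is of order $2^{e^*/2}$, where $e^*$ is the least total weight of a basis. The greedy algorithm finds such a basis [5], so
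$$e^*=\int_0^\infty\big(k-\operatorname{Rank}\{\phi_j:e_j\le t\}\big)\,dt.$$
For $E$, the integrand is $|B|-\operatorname{Rank}W_{A,B}$, with $A=\{a>t\}$ and $B=\{a>t/2\}$. For $E'$, it is smaller by $f(A,B)$. This proves (9).

We also use two elementary facts. For $p,p'\ge0$, the bound $|\sqrt p-\sqrt{p'}|=O(1)$ is equivalent to $|p-p'|=O(\sqrt{1+p})$. Moreover, if $1+x_i\asymp2^{a_i}$ for all $i$, then
$$1+(Wx)_y\asymp2^{b_y(a)},\qquad1+(Vx)_z\asymp2^{b_z(a)}.\tag{10}$$

For part a, choose for each $i$ a point of $\Omega$ whose $i$th coordinate is at least half its supremum on $\Omega$. Let $x$ be the average of these points. Every $x'\in\Omega$ satisfies $0\le x'\le2kx$ and has the same $W$-cube as $x$. Hence $\Omega-x\subseteq CE$ for a constant $C$. Since $E'\subseteq E$, a maximal packing and (9) show that $O(2^{F(a)})$ translates of $E'$ cover $\Omega$. The second relation in (10) holds throughout $\Omega$, so the points of $\Omega$ in one translate have $O(1)$ different $V$-cubes.

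For part b, take $\Omega=x+cE$ with a small constant $c>0$. The points of $\Omega$ with a given $V$-cube lie in a translate of $CE'$. Comparing volumes by (9) finishes the proof. ■

*Proof of Theorem 1:* By Lemma 1, it suffices to prove that $N_n^*\asymp n^\kappa(\log n)^\lambda$ for large $n$.

Partition $\Sigma$ into finitely many *cells* according to the signs of the forms
$$a_i,\qquad a_i-a_j,\qquad a_i-2a_j.\tag{11}$$
The integrand defining $F$ is a step function whose jumps lie among the numbers $a_i$ and $2a_i$, and whose values depend only on their order. Thus $F$ is affine on the closure of each cell, which is a polytope.

*Lower bound.* Take a maximizer $a$ with $\lambda$ sliding ladders. Level 1 is not free, since $W$ annihilates no nonzero nonnegative vector. For $t\in[1-\eta,1+\eta]^\lambda$, obtain $a(t)$ by multiplying the levels of the $j$th sliding ladder by $t_j$. For a small fixed $\eta>0$, all these vectors lie in the cell of $a$. The affine function $F(a(t))$ has an interior maximum at $t=\mathbf 1$, so it is identically $\kappa$.

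Let $u^s$ be a vector showing that level $s$ is free. Put $x_i^0=0$ if $a_i$ belongs to a sliding ladder, and $x_i^0=n^{a_i}$ otherwise. Define
$$x(t)=c_n\Big(x^0+\sum_{j=1}^\lambda\ \sum_{s\text{ in ladder }j}n^{t_js}u^s\Big),$$
where $c_n\asymp1$ is chosen so that $x(\mathbf1)\in n\Delta$. Coordinate $i$ receives a positive term from its own level, and otherwise only terms from lower levels. Hence $x_i(t)\asymp n^{a_i(t)}$, uniformly in $t$.

If $(Wu^s)_y\ne0$, then $b_y(a)>2s$, and we may assume that $b_y(a)>2s(1+\eta)$. It follows that
$$|(Wx(t)-Wx(\mathbf1))_y|\lesssim n^{b_y(a)/2},$$
so $d_W(x(t),x(\mathbf1))=O(1)$.

Apply Lemma 2b to $x(t)$ and $a(t)\log n$, obtaining sets $\Omega_t$ with $N_V(\Omega_t)\gtrsim n^\kappa$. The $j$th sliding ladder contains a level $s=b_z(a)$, and $(Vx')_z\asymp n^{t_js}$ for $x'\in\Omega_t$. Let $t$ range over a grid of spacing $C/\log n$, with $C$ large. The sets $\Omega_t$ then share no $V$-cube. Their union has $\gtrsim n^\kappa(\log n)^\lambda$ different $V$-cubes and lies within bounded $d_W$-distance of $x(\mathbf1)$.

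Finally, replace each point $x'$ of the union by $nx'/\|x'\|_1$. In both $d_V$ and $d_W$, this moves it by
$$\big|\sqrt{\|x'\|_1}-\sqrt n\big|\le d_W(x',x(\mathbf1))=O(1).$$
The number of $V$-cubes changes by at most a constant factor. The new set lies in $n\Delta$ and has $O(1)$ different $W$-cubes. The lower bound follows.

*Upper bound.* Fix a $W$-cube that occurs in $n\Delta$, and let $\psi$ be the image under $W$ of one of its points. Partition its points in $n\Delta$ according to the integer vector
$$\beta=\big(\lfloor\log(1+(Vx)_z)\rfloor\big)_z.$$
Each part $\Omega_\beta$ is convex. For each nonempty part, let $x$ and $a$ be given by Lemma 2a. Put $\ell=\max_i a_i=\log n+O(1)$ and $h_\beta=\kappa\ell-F(a)\ge0$. Then $N_V(\Omega_\beta)\lesssim n^\kappa2^{-h_\beta}$. With $m$ as in Lemma 1, we will show that for $h\ge1$,
$$\#\{\beta:h_\beta\le h\}\lesssim h^m(\log n)^\lambda.\tag{12}$$
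Since $\sum_{h\ge1} h^m2^{-h}$ converges, this gives the upper bound. The proof of (12) has three steps.

*Step 1: Rounding to a maximizer.* Choose $\delta\in(0,1]$ so that, at every vertex of every closed cell, each form in (11) and the difference $\kappa-F$ are either zero or at least $\delta$ in absolute value. Let $\Gamma$ be a large constant.

Suppose that $h_\beta\le h$. By Carathéodory's theorem, $a=\sum_{j=1}^k\omega_ja^j$, where the $a^j$ are vertices of one closed cell, $\omega_j\ge0$, and $\sum_j\omega_j=\ell$. A vertex that does not maximize $F$ has weight at most $h/\delta$. Among the $k+1$ numbers $T=\Gamma^ih/\delta$, $0\le i\le k$, choose one for which no weight lies in $(T,\Gamma T]$. Note that $1\le T=O(h)$.

If every weight is at most $T$, then $\log n=O(h)$, and (12) follows by counting all possible $\beta$. Otherwise, transfer all weights that are at most $T$ to a vertex of larger weight. The resulting vector $a^*$ has three properties:

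- $\|a-a^*\|_\infty\le kT$.
- $a^*/\ell$ maximizes $F$ on $\Sigma$.
- Each form in (11) is either zero at $a^*$ or at least $\delta\Gamma T$ in absolute value.

The last property holds because no form changes sign on a closed cell.

*Step 2: Locating the levels that are not free.* Consider disjoint input sets $A$ and $L\ne\emptyset$, and a set $\mathcal R$ of rows of $W$. Suppose that no vector supported on $A\cup L$ and positive on $L$ is annihilated by these rows. Stiemke's theorem [10] states that a subspace containing no strictly positive vector is orthogonal to a nonzero nonnegative vector. Apply it to the restrictions to $L$ of the annihilated vectors supported on $A\cup L$. This gives a vector $\gamma$, supported on $\mathcal R$, such that $\gamma^{\mathsf T}W$ vanishes on $A$ and is nonnegative and not identically zero on $L$.

Fix one such $\gamma$ for each triple $(A,L,\mathcal R)$, depending only on $W$. Call the numbers $\frac12\log(1+\psi_y)$ and the finite numbers $\log|\gamma^{\mathsf T}\psi|$ *critical*. There are $O(1)$ of them, and they do not depend on $\beta$.

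We claim that every level $s$ of $a^*$ that is not free lies within $O(T)$ of a critical number. If $b_y(a^*)=2s$ for some $y$, this follows from (10), because $1+\psi_y\asymp1+(Wx)_y$. Otherwise, take
$$A=\{a^*>s\},\qquad L=\{a^*=s\},\qquad\mathcal R=\{y:b_y(a^*)\le2s\},$$
and write
$$\gamma^{\mathsf T}\psi=\sum_{i\in L}(\gamma^{\mathsf T}W)_ix_i+\sum_{i:\,a_i^*<s}(\gamma^{\mathsf T}W)_ix_i+\gamma^{\mathsf T}(\psi-Wx).$$
Since $s\ge\delta\Gamma T$, the first term lies between positive constant multiples of $2^{s-kT}$ and $2^{s+kT}$. By Step 1, the second term is $O(2^{s-\delta\Gamma T+kT})$. Every $y\in\mathcal R$ has $b_y(a^*)\le2s-\delta\Gamma T$, so the third term is $O(2^{s-\delta\Gamma T/2+kT/2})$. These constants do not depend on $\Gamma$. For $\Gamma$ large enough, the last two terms total at most half the first in absolute value. Hence $\log|\gamma^{\mathsf T}\psi|=s+O(T)$, as claimed.

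*Step 3: Counting.* Each $\beta_z$ is within $O(h)$ of $b_z(a^*)$. The latter is zero, or lies in a ladder containing a level that is not free, or lies in a sliding ladder. In the second case, Step 2 places it within $O(h)$ of $2^j$ times a critical number, for some $|j|\le k$.

There are at most $\lambda$ sliding ladders. The integer parts of their top levels can be specified in $O((\log n)^\lambda)$ ways. Once these are specified, each $\beta_z$ has $O(h)$ possible values. This proves (12) and the theorem. ■

### B. The Possible Coefficients

*Theorem 2:* As $V$ and $W$ range over all pairs of channels on all finite alphabets, the values of $2\kappa(V,W)$ are exactly the sums
$$\sum_{i=1}^p(1-2^{-L_i}),\qquad p\ge0,\quad L_i\in\{1,2,\ldots\}.\tag{13}$$
Every value is attained by two channels of full column rank with $W=KV$. Moreover, $\kappa=0$ implies $\lambda=0$.

In particular, $G_n$ and $S_n$ are either bounded or at least $\frac14\log n-O(1)$. The coefficient $3/8$ occurs with four input letters, whereas $5/16$ and $1/3$ never occur.

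*Proof:* Let $\mathcal M$ be the set of sums (13). Allowing $L_i=0$ and $L_i=\infty$ does not enlarge it, because $1=\frac12+\frac12$. We first show that
$$U\in\mathcal M,\quad q\in\mathbb Z,\quad q\ge U\quad\Longrightarrow\quad(q+U)/2\in\mathcal M.\tag{14}$$
In a representation of $U$, repeatedly replace two equal finite exponents $L,L$ by $L-1,\infty$, and discard zero exponents. This ends with distinct positive finite exponents, so $\sum_i2^{-L_i}<1$ and there are $\lceil U\rceil\le q$ terms. Pad to $q$ terms with zero exponents. Increasing every exponent by one then gives $(q+U)/2$.

Take an optimal chain that increases strictly up to $A_r=\mathcal X$. Put $f_j=f(A_j,A_{j+1})$, $U_r=0$, and $U_j=(f_j+U_{j+1})/2$. Then $2\kappa=f_0+U_1$. For $1\le j<r$, deleting $A_j$ does not decrease the preceding term and replaces the tail value $U_j$ by $U_{j+1}$. Optimality gives $U_j\ge U_{j+1}$, that is, $f_j\ge U_{j+1}$. Backward induction with (14) yields $U_1\in\mathcal M$, and hence $2\kappa\in\mathcal M$.

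We next construct a pair with $2\kappa=1-2^{-L}$. The inputs are $c_1,d_1,\ldots,c_L,d_L$. Under $W$, input $c_j$ goes to $y_j$ or $y_j'$ with equal probability, and $d_j$ goes to $y_j$. Under $V$, for $1\le j\le L$, output $z_j$ has probability $1/(2L)$ from $d_j$ and from each $c_i$ with $i>j$, and probability zero from the other inputs. An output $z_0$ takes all the remaining probability.

Since $W$ is invertible, $f(\emptyset,B)=0$. Let $A\ne\emptyset$, so that $A$ reaches $z_0$, and let $u\in\ker W_{A,B}$, extended by zero outside $B$. If $c_i\notin A$, row $y_i'$ forces $u_{c_i}=0$. Thus, for a row $z_j$ not reached by $A$, we have $d_j\notin A$ and $(Vu)_{z_j}=u_{d_j}/(2L)$. Row $y_j$ forces this to vanish unless $c_j\in A$. In that case, $j$ is the largest index with $c_j\in A$.

Consequently $f(A,B)\le1$, and equality requires $B\setminus A$ to contain a letter $d_j$. Every chain has at most $L$ nonzero terms, so
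$$\kappa\le\sum_{j=1}^L2^{-j-1}=\tfrac12(1-2^{-L}).$$
Equality holds for $A_1=\{c_1\}$ and $A_{j+1}=A_j\cup\{d_j,c_{j+1}\}$, with $c_{L+1}$ omitted. At step $j$, the unit vector of $d_j$ shows that $f=1$.

Under block diagonal sums of channel pairs, $f$ is additive, and a chain is an arbitrary pair of chains. Hence $\kappa$ is additive, and all nonzero sums (13) occur with $W$ invertible. The value zero occurs for $V=W=I$. To obtain a cascade, replace $V$ and $W$ by
$$\frac12\begin{bmatrix}V\\W\end{bmatrix}\quad\text{and}\quad\frac12\begin{bmatrix}\mathbf1^{\mathsf T}\\W\end{bmatrix}.$$
Both have full column rank, and the second is obtained by merging outputs of the first. The function $f$ is unchanged, because the row $\mathbf1^{\mathsf T}$ is deleted when $A\ne\emptyset$ and is the sum of the rows of $W$ when $A=\emptyset$.

Finally, suppose that $s=b_z(a)$ is a free level. Choose $i$ with $a_i=s$ and $V_{zi}>0$. On a row $y$ not reached by $\{a>s\}$, the equation $(Wu)_y=0$ has only nonnegative terms, so $W_{yi}=0$. Row $z$ is also not reached by $\{a>s\}$. Therefore
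$$f(\{a>t\},\{a>t/2\})\ge1\quad\text{for all }t\text{ slightly above }s.\tag{15}$$
A sliding ladder thus forces $F(a)>0$, which proves the last assertion. ■

## V. Redundancies with Specific Channels

We now take $V=I$, which is the setting of [9]. Let $\rho(A)$ be the rank of the columns of $W$ in $A$. Call $A$ a *cover* if it reaches every row of $W$, and let $\tau$ be the least size of a cover.

*Theorem 3:* For every fixed channel $W$,
$$\kappa(I,W)=\frac14\max_{A\text{ a cover}}\{k+|A|-2\rho(A)\},\qquad\lambda(I,W)\le k-\operatorname{Rank}W.\tag{16}$$
In particular, if $\operatorname{Rank}W=k$, then $G_n(I,W)$ and $S_n(I,W)$ equal
$$\frac{k-\tau}{4}\log n+O(1).$$

Thus the first-order preservation of redundancy proved in [9] extends uniformly to all subclasses, for a fixed channel of full column rank, exactly when $\tau=k$. This means that each input has an output that no other input reaches. No lower bound below 1 on the eigenvalues of $W^{\mathsf T}W$ ensures this, since positive channels can be arbitrarily close to the identity.

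*Proof:* Here $f(A,B)=|B\setminus A|-\operatorname{Rank}W_{A,B}$. For a cover $A$, the chain $\emptyset,A,\mathcal X$ has value $(k+|A|-2\rho(A))/4$.

Conversely, take any chain ending in $\mathcal X$. Put $n_j=|A_{j+1}\setminus A_j|$, $r_j=\operatorname{Rank}W_{A_j,A_{j+1}}$, and $f_j=n_j-r_j$. For each $j\ge1$, choose a column basis of $W_{A_j,A_{j+1}}$. It lies in $A_{j+1}\setminus A_j$ and reaches every nonzero row of that matrix. These bases together with $A_1$ form a cover $A$ with
$$|A|=n_0+\sum_{j\ge1}r_j,\qquad\rho(A)\le r_0+\sum_{j\ge1}r_j.$$
Hence
$$\frac{k+|A|-2\rho(A)}4\ge\frac{f_0}2+\frac14\sum_{j\ge1}f_j.$$
This proves the formula for $\kappa$. It also shows that an optimal chain has $f_j=0$ for $j\ge2$. The same holds for optimal chains that do not end in $\mathcal X$, since $\mathcal X$ can be appended after they stabilize.

For $V=I$, every level equals some $b_z(a)$. By (7) and (15), a maximizer therefore has no free level below $1/2$. For a free level $s\ge1/2$, the definition gives $Wu^s=0$. The vectors $u^s$ of different levels are linearly independent, because their supports have different lowest levels. This proves the bound on $\lambda$. ■

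*1) Binary Channels:* For a binary symmetric channel with crossover in $(0,1/2)$, and for a Z channel with crossover in $(0,1)$, we have $\tau=1$. Both $G_n$ and $S_n$ are $\frac14\log n+O(1)$. For an erasure channel with erasure probability in $(0,1)$, we have $\tau=2$, and both are bounded.

*2) Channels on a Graph:* Add $kI$ to the adjacency matrix of a graph on $k$ vertices, and normalize the columns. The resulting channel is invertible by diagonal dominance, and $\tau$ is the domination number of the graph. Computing $\kappa$ is therefore NP-hard.

*3) Channels with an Iterated Logarithm:* Let $k=2d+1$. Take the columns of $W$ to be $p$ and $p\pm g_1,\ldots,p\pm g_d$, all strictly positive, where the $g_j$ are linearly independent vectors with zero sum. Suppose that a nonempty set $A$ meets $r$ of the $d$ pairs. Then either $|A|=\rho(A)=r$, or $\rho(A)=r+1$ and $|A|\le2r+1$. Thus $|A|-2\rho(A)\le-1$, with equality for the first input together with any collection of pairs. By (16), $\kappa=d/2$.

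Give the first input level 1, and give the pairs distinct levels in $(1/2,1)$. By (7), this is a maximizer. The relation $(p+g_j)+(p-g_j)-2p=0$ makes each of these $d$ levels a sliding ladder. Together with (16), this gives $\lambda=d$. Both $G_n$ and $S_n$ are
$$\frac d2\log n+d\log\log n+O(1).$$

*4) The Symmetric Channel:* Let $W$ have diagonal entries $1-\alpha$ and off-diagonal entries $\alpha/(k-1)$. For this channel, we can also let the alphabet and the noise vary with $n$.

*Theorem 4:* Let $k\ge2$, $v=1-\alpha-\alpha/(k-1)>0$, $\mu=n\alpha/(k-1)$, and $\sigma=\sqrt\mu/v$. If $\mu\ge1$ and $k\sigma\le n$, then $G_n(I,W)$ and $S_n(I,W)$ equal
$$\frac{k-1}4\log\frac{n\alpha}{(k-1)v^2}+O(k),$$
with an absolute implied constant.

For fixed $\alpha\in(0,1/2)$ and $k=o(n)$, this is asymptotically half the redundancy $\frac{k-1}2\log\frac nk$ of the clean data.

*Proof:* All row sums are one, so Lemma 1 holds with absolute constants. On $n\Delta$, we have $(Wx)_i=vx_i+\mu$.

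For the lower bound, let $x_1,\ldots,x_{k-1}$ range over $[0,\sigma]$, with $x_k$ determined by the total. This set has at least $\sigma^{(k-1)/2}$ different $I$-cubes. The first $k-1$ coordinates of $\sqrt{Wx}$ each vary by at most $1/2$, and the last by at most $k/2$. There are therefore $2^{O(k)}$ different $W$-cubes, and $N_n^*\ge\sigma^{(k-1)/2}2^{-O(k)}$.

For the upper bound, let $x,x'\in n\Delta$ have the same $W$-cube. Then $vx_i'\le vx_i+2\sqrt{vx_i}+3\sqrt\mu$, which gives $\sqrt{x_i'}-\sqrt{x_i}\le3\sqrt\sigma$. Hence each $\lfloor\sqrt{x_i}\rfloor$ has $O(\sqrt\sigma)$ possible values.

Now specify the index $j$ of a largest coordinate, and the values $\lfloor\sqrt{x_i}\rfloor$ for all $i\ne j$. Two points with the same specification satisfy
$$|x_j-x_j'|\le\sum_{i\ne j}|x_i-x_i'|\le k\big(\sqrt{x_j}+\sqrt{x_j'}\big).$$
This leaves $O(k)$ values for $\lfloor\sqrt{x_j}\rfloor$. Thus $N_n^*\le2^{O(k)}\sigma^{(k-1)/2}$. ■

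## VI. Fixed Source Classes

The class attaining (1) may change with $n$. For a fixed class, put
$$g_n(\Lambda)\triangleq\frac{R_n(V\Lambda)-R_n(W\Lambda)}{\log n}.$$

*Theorem 5:* a) For any fixed channels $V$ and $W$,
$$\max_\Lambda\limsup_{n\to\infty}g_n(\Lambda)=\kappa(V,W).$$

b) If $V=I$ and $W$ is a binary symmetric channel with fixed crossover in $(0,1/2)$, then
$$\max_\Lambda\liminf_{n\to\infty}g_n(\Lambda)=\frac32-\sqrt2.$$
The maximum is attained by the Bernoulli sources with parameters $j^{-\sqrt2}$, $j\ge2$.

Hence an invertible channel can cause a first-order decrease for one class at all large block lengths. For the binary symmetric channel, however, no class sustains the coefficient $1/4$.

*Proof:* a) The upper bound follows from Theorem 1. Choose finite classes $\Lambda_n$ such that $n\Lambda_n$ attains $N_n^*$. The sets $\sqrt{W\Lambda_n}$ have diameter $O(n^{-1/2})$, so they converge to a point along a subsequence. Thin this subsequence to $n_1<n_2<\cdots$ so that $\sum_{i<j}|\Lambda_{n_i}|\le\log n_j$, and so that every $\sqrt{W\Lambda_{n_i}}$ with $i>j$ lies within $n_j^{-1/2}$ of the limit. The union $\Lambda$ of these classes satisfies
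$$N_W(n_j\Lambda)\le\log n_j+O(1),\qquad N_V(n_j\Lambda)\ge N^*_{n_j}.$$
Lemma 1 and Theorem 1 give the claim.

b) Identify $\Lambda$ with a subset of $[0,1]$. Let $2^{\varphi(L)}$ be the least number of intervals of length $2^{-L}$ that cover it, and put $d=\limsup_{L\to\infty}\varphi(L)/L\le1$. Take $L=\frac12\log n$. The map $\theta\mapsto\sqrt{W\theta}$ is bi-Lipschitz, so Lemma 1 gives $R_n(W\Lambda)=\varphi(L)+O(1)$.

For an integer $1\le s\le2L$, consider the parameters whose distance from $\{0,1\}$ is between $2^{-s-1}$ and $2^{-s}$. In this region, an interval of length $2^{-L-s/2}$ gives $O(1)$ different $I$-cubes. The logarithm of the number of $I$-cubes from this part of $\Lambda$ is therefore at most
$$\min\{d(L+s/2),\,L-s/2\}+o(L)\le\frac{2d}{1+d}L+o(L).$$
There are $O(L)$ such parts, and the remaining parameters give $O(1)$ cubes. Along a subsequence on which $\varphi(L)/L\to d$, we obtain
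$$\liminf_{n\to\infty} g_n(\Lambda)\le\frac12\Big(\frac{2d}{1+d}-d\Big)\le\frac32-\sqrt2,$$
where the last maximum occurs at $d=\sqrt2-1$.

For $r>0$, the covering number of $\{j^{-r}:j\ge2\}$ at scale $\varepsilon$ is of order $\varepsilon^{-1/(1+r)}$. This is the standard box dimension computation (see, e.g., [6]): cover the first $\varepsilon^{-1/(1+r)}$ points individually, since their gaps are of order at least $\varepsilon$, and cover the rest by a grid. For the stated class, apply it with $r=\sqrt2$ to the parameters and with $r=1/\sqrt2$ to their square roots. Lemma 1 gives
$$R_n(W\Lambda)=(\sqrt2-1)L+O(1),\qquad R_n(\Lambda)=(2-\sqrt2)L+O(1).$$
The difference attains the bound. ■

## VII. Summary and Conclusions

We determined, to within a constant, the largest decrease in minimax redundancy over all classes of i.i.d. sources, for every fixed pair of channels. The same expression gives the minimax redundancy with noisy side information. Its leading coefficient is the value of a discounted optimization over chains of input sets, and we found all the values it can take. For clean data and a channel of full column rank, each input outside a smallest cover contributes $\frac14\log n$ bits. We did not determine the constant terms, and the codes we constructed are not designed for low complexity. Sources with memory also remain to be studied.
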